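\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bh}{\boldsymbol h}
\DeclareMathOperator{\tr}{tr}

\title{Phase transitions for the star discrepancy\\ under bounded independence}
\author{Claude}
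\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest expected star discrepancy of $N$ uniform points in
$[0,1)^d$ that are $k$-wise independent.  Fix an integer $t\ge2$, and let
$d\to\infty$ with $k\ge(\log d)^5$ and
\[
k(d/k)^{t/2}(\log d)^{30t}\le N=o\bigl(k(d/k)^{(t+1)/2}\bigr).
\]
We prove that the worst case converges to a constant $\delta_t>0$, the
supremum of the changes in the mass at zero of a Poisson law that preserve its
first $t$ moments.  The first values are $\delta_2=1/e$ and
$\delta_3=1/4-e^{-3}$.  We also show that, for all $d$, all $k\ge4$ and all
sufficiently small $\varepsilon=e^{-\ell}$, the number of $k$-wise independent
points needed to guarantee expected discrepancy $\varepsilon$ is
$d\,(2+d/(k\ell))^{\Theta(\ell)}$.  Hence an independence order $k(d)\ge4$
guarantees polynomial tractability if and only if $k(d)=\Omega(d/\log d)$.
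\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Star discrepancy, inverse star discrepancy, $k$-wise independence,
tractability, moment problem, random tensors.

\noindent\textbf{2020 Mathematics Subject Classification.}
11K38, 65C05, 60E15, 65Y20.

\section{Introduction}

The star discrepancy of a multiset $P=(\bx_1,\ldots,\bx_N)$ in $[0,1)^d$ is
\[
D_N^*(P)=\sup_B\left|\frac1N\sum_{n=1}^N\ind_B(\bx_n)-\lambda(B)\right|,
\]
where $\lambda$ is Lebesgue measure and $B$ runs over the anchored boxes
$[\boldsymbol0,\bz)=\prod_j[0,z_j)$ with $\bz\in[0,1]^d$.  It controls the
error of quasi-Monte Carlo integration through the Koksma--Hlawka inequality.
Let $n^*(d,\varepsilon)$ be the least size of a multiset with discrepancy at
most $\varepsilon$.  There are absolute constants such that, for all $d$ and
all sufficiently small $\varepsilon$,
\begin{equation}
c\,d\varepsilon^{-1}\le n^*(d,\varepsilon)\le C\,d\varepsilon^{-2}.
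\label{eq:classical}
\end{equation}
Hinrichs~\cite{Hin04} proved the first inequality, and
Heinrich--Novak--Wasilkowski--Wo\'zniakowski~\cite{HNWW01} proved the second.
The exponent $2$ cannot be lowered in any bound that is polynomial in
$d$~\cite{Dic26}.  The upper bound is attained by independent uniform points,
whose expected discrepancy has order $\sqrt{d/N}$ when $N\ge d$; see also
\cite{Ais11,Doe14}.

Suzuki~\cite{Suz26} recently asked how much independence this requires.  He
showed that every $k$-wise independent uniform family attains the upper bound
in \eqref{eq:classical} with constant probability, for some
$k=O(d(1+\log\varepsilon^{-1}))$.  Since the cost of generating such a family
grows with $k$, one would like to know what smaller orders guarantee.  Set
\[
\cD_k(N,d):=\sup\E\,D_N^*(\bX_1,\ldots,\bX_N),
\qquad
n_k(d,\varepsilon):=\min\{N:\cD_k(N,d)\le\varepsilon\},
\]
where the supremum is over all $k$-wise independent uniform families in
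$[0,1)^d$.  We are mainly interested in the range relevant to tractability,
where $N$ is polynomial in $d$.  If $k\le d^{1-\eta}$ with fixed $\eta>0$,
then the first $k$ moments cannot pay for a union bound over the boxes in this
range, even at constant accuracy.

Our main result identifies the limit of $\cD_k(N,d)$ there.  It decreases in
steps.  Let $\delta_t$ be the supremum of $|\nu(0)-e^{-\theta}|$ over all
$\theta>0$ and all laws $\nu$ on $\mathbb N_0$ that share their first $t$
moments with the Poisson law of mean $\theta$.  Theorem~\ref{thm:main} states
that, for every fixed $t\ge2$,
\[
\cD_k(N,d)\longrightarrow\delta_t
\qquad\text{if}\qquad
\Bigl(\frac dk\Bigr)^{t/2}(\log d)^{30t}\le\frac Nk
=o\biggl(\Bigl(\frac dk\Bigr)^{(t+1)/2}\biggr),
\]
as $d\to\infty$ with $k\ge(\log d)^5$.  For example, let $k\sim\sqrt d$ and
$N\sim d^a$.  The limit is $1/e$ for $1<a<5/4$, and it is $1/4-e^{-3}$ for
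$5/4<a<3/2$.  The numbers $\delta_t$ are positive and tend to zero, so there
are infinitely many transitions.  For fixed
$\varepsilon\in(\delta_t,\delta_{t-1})$ and $(\log d)^5\le k=o(d)$, it follows
that $n_k(d,\varepsilon)$ equals $k(d/k)^{t/2}$ up to a power of $\log d$.

A second result is less precise but uniform in the parameters.  Writing
$\ell=\log\varepsilon^{-1}$, Theorem~\ref{thm:uniform} gives
\[
n_k(d,\varepsilon)=d\left(2+\frac d{k\ell}\right)^{\Theta(\ell)}
\]
for all $d\ge1$, $k\ge4$ and $\varepsilon\le\varepsilon_0$, with absolute
constants.  Thus $4$-wise independence already guarantees quasi-polynomial
tractability, while an order $k(d)\ge4$ guarantees polynomial tractability
exactly when $k(d)=\Omega(d/\log d)$.  Both theorems concern the worst family,
and a particular generator may do better.  We do not determine the limit
inside the polylogarithmic windows between the steps.

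The Poisson law enters through the number of coordinates in which a point
leaves a box whose sides are all close to one.  We show that the first $t$
empirical moments of this count are correct for all such boxes at once, after
a few points and coordinates have been set aside for each box.  A wrong moment
would make a certain sum over disjoint tuples large.  That sum is bounded by a
trace, each term of which involves at most $k$ points.  Conversely, we realize
any law with $t$ correct moments, approximately, at a randomly placed box that
no $k$ points can detect.

The ratio $N/k=(d/k)^{t/2}$ is known from random constraint satisfaction,
where $k$ is the degree of a sum-of-squares refutation
\cite{AOW15,RRS17,KMOW17}; see \cite{SH26} for a recent sharp form.  Those
works are the closest to ours.  We borrow the use of matrices indexed by
subsets~\cite{WAM19}, the Cauchy--Schwarz step for tensors of odd
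order~\cite{AOW15,BM16}, and the use of $t$-wise uniform constraints on an
expanding hypergraph~\cite{KMOW17,FPV18}.  They deal with independent
constraints of fixed arity.  Here only expectations involving $k$ points are
known, and a box mixes events of very different probabilities.  The link
between bounded independence and moment problems was developed in
\cite{BGP12,PYY11}.  Our uniform upper bound refines the inclusion--exclusion
argument of \cite{EGLNV98}, which Dick and Pillichshammer~\cite{DP26} recently
used to prove quasi-polynomial tractability for Korobov's $p$-sets.

Section~\ref{sec:moments} treats the moment problem.
Sections~\ref{sec:tuples} and~\ref{sec:transfer} prove the upper bound in the
limit theorem, Section~\ref{sec:planted} gives the matching construction, and
Section~\ref{sec:uniform} contains the uniform estimates.

\section{Bounded independence and a Poisson moment problem}
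\label{sec:moments}

\begin{definition}
Random points $\bX_1,\ldots,\bX_N$ form a \emph{$k$-wise independent uniform
family} if any $\min\{k,N\}$ of them are independent and uniformly distributed
on $[0,1)^d$.
\end{definition}

We write $[N]=\{1,\ldots,N\}$, and $c,C$ denote positive absolute constants
that may change from line to line.  Put
\[
\Delta(f)=\frac1N\sum_{n=1}^Nf(\bX_n)-\int f\,d\lambda,
\qquad \Delta(B)=\Delta(\ind_B).
\]
Three elementary facts will be used.  First, $\cD_k(N,d)$ is nonincreasing in
$N$, because an empirical measure is the average of those of its subfamilies
of any given size.  Second, if $|f|\le1$ and $p\le k$ is even, then
$\E\,\Delta(f)^p$ has the same value as for independent points.  The moment
form of Bernstein's inequality \cite[Chapter~2]{BLM13} therefore gives
\begin{equation}
\|\Delta(f)\|_p\le
C\left(\sqrt{\frac pN\int|f|\,d\lambda}+\frac pN\right).
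\label{eq:bernstein}
\end{equation}
Third, put $\theta(B)=\sum_j(1-z_j)$ for $B=[\boldsymbol0,\bz)$.  A box with
$\theta(B)>\Lambda$ lies in a box $B'$ with $\theta(B')=\Lambda$, and
$\lambda(B')\le e^{-\Lambda}$.  Since
$-\lambda(B')\le\Delta(B)\le\Delta(B')+\lambda(B')$, we have
\begin{equation}
D_N^*\le e^{-\Lambda}+\sup_{\theta(B)\le\Lambda}|\Delta(B)|
\qquad(\Lambda>0).
\label{eq:large-boxes}
\end{equation}

For a measure $\mu$ on $\mathbb N_0$, let $m_j(\mu)=\sum_h(h)_j\,\mu(h)$, where
$(h)_j=h(h-1)\cdots(h-j+1)$.  The Poisson law of mean $\theta$ has
$m_j=\theta^j$.  Thus, for $t\ge1$,
\begin{equation}
\delta_t=\sup\bigl\{|\nu(0)-e^{-\theta}|:\ \theta>0,\ \nu\ge0,\
m_j(\nu)=\theta^j\text{ for }0\le j\le t\bigr\}.
\label{eq:delta}
\end{equation}

\begin{lemma}[Adjustment of moments]
\label{lem:adjust}
Let $t\ge1$, and let $\mu_1,\mu_2,\ldots$ be nonnegative measures on
$\mathbb N_0$ with finite moments of orders $0,\ldots,t$.
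\begin{enumerate}
\item[(a)] Let $\omega_i$ be probability measures with
$m_j(\mu_i)-m_j(\omega_i)\to0$ and $\liminf_i\omega_i(j)>0$ for $0\le j\le t$.
For large $i$ there are probability measures $\nu_i$, carried by the union of
the supports of $\mu_i$ and $\omega_i$, such that $m_j(\nu_i)=m_j(\omega_i)$
for $0\le j\le t$ and $\nu_i(0)-\mu_i(0)\to0$.
\item[(b)] If $m_j(\mu_i)\to\gamma\theta^j$ for $0\le j\le t$, where
$0\le\gamma\le1$ and $\theta\ge0$, then
$\limsup_i|\mu_i(0)-\gamma e^{-\theta}|\le\delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solving a triangular system gives a signed measure $\rho_i$ on
$\{0,\ldots,t\}$ with $m_j(\rho_i)=m_j(\omega_i)-m_j(\mu_i)$ for $j\le t$, and
$\rho_i\to0$.  With $a_i=\max_h|\rho_i(h)|^{1/2}$, the measure
$\nu_i=(1-a_i)(\mu_i+\rho_i)+a_i\omega_i$ is eventually nonnegative.  This
proves (a).  If $\gamma\theta>0$, then (b) follows by applying (a) to
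$\mu_i/\gamma$ and the Poisson law.  If $\gamma\theta=0$, use
$m_0(\mu_i)-m_1(\mu_i)\le\mu_i(0)\le m_0(\mu_i)$.
\end{proof}

\begin{proposition}
\label{prop:delta}
The sequence $(\delta_t)$ is positive and nonincreasing, and it tends to zero.
Moreover, $\delta_1=1$, $\delta_2=1/e$ and $\delta_3=1/4-e^{-3}$.
\end{proposition}

\begin{proof}
Monotonicity is clear.  Adding a small multiple of $(-1)^h\binom{t+1}h$ to a
Poisson law shows that $\delta_t>0$.  Let $t\ge2$, and let $\nu,\theta$ be as
in \eqref{eq:delta}.  The inequalities of Markov, Cauchy--Schwarz and
Bonferroni give
\[
\max\{0,1-\theta\}\le\nu(0)\le\frac1{1+\theta},
\qquad
|\nu(0)-e^{-\theta}|\le\frac{\theta^t}{t!}.
\]
Hence $\delta_t\to0$ and $e^{-\theta}-\nu(0)\le1/e$.

We next show that $\nu(0)-e^{-\theta}\le1/4-e^{-3}=0.2002\ldots$.  The bound
$\nu(0)\le1/(1+\theta)$ gives at most $1/3-e^{-2}<1/5$ for $\theta\le2$, and at
most $1/5$ for $\theta\ge4$.  For $a\in\{3,4\}$, integrating the majorant
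$(h-a)(h-a-1)/(a(a+1))$ of $\ind_{\{0\}}(h)$ yields
\[
\nu(0)-e^{-\theta}\le1-\frac{2\theta}{a+1}+\frac{\theta^2}{a(a+1)}-e^{-\theta}.
\]
The right side is convex on $[a-1,a]$ and equals $1/(1+\theta)-e^{-\theta}$ at
both endpoints, which proves the claim.  If $t\ge3$, the minorant
$(1-h)(h-3)(h-4)/12$ gives
\[
e^{-\theta}-\nu(0)\le e^{-\theta}-1+\theta-\tfrac5{12}\theta^2+\tfrac1{12}\theta^3.
\]
This function is convex, with values $0$ and $e^{-2}$ at $\theta=0$ and
$\theta=2$.  Together with $\nu(0)\ge0$, this shows that
$e^{-\theta}-\nu(0)\le e^{-2}$ for all $\theta$.

For the lower bounds apply Lemma~\ref{lem:adjust}(b) with $\gamma=1$.  For
$t=1$, let $\mu_i$ have masses $1$ and $\theta/i$ at $0$ and $i$, and then let
$\theta\to\infty$.  For $t=2$, take $\theta=1$ and masses $1$ and $1/(i)_2$ at
$1$ and $i$.  For $t=3$, take $\theta=3$ and masses $1/4$, $3/4$ and $9/(i)_3$
at $0$, $4$ and $i$.
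\end{proof}

\section{Finite-moment estimates for sums over disjoint tuples}
\label{sec:tuples}

High powers of an empirical sum have large expectations because of terms that
reuse a point or a coordinate many times.  The first lemma allows us to
discard these terms, even when the summands have mixed signs.  Its proof is an
induction of the type used for the Lov\'asz local lemma and for hard-core
partition functions~\cite{SS05}.

\begin{lemma}[Disjoint tuples]
\label{lem:disjoint}
Let $p,r\ge1$ be integers and let $\kappa\ge1$.  Let $y_S$ be real numbers
indexed by the $r$-element subsets of a finite set $\Omega$, and put
$\Sigma=\sum_Sy_S$.  Suppose that
\[
\sum_S|y_S|\le\kappa|\Sigma|,
\qquad
\sum_{S\ni v}|y_S|\le\frac{|\Sigma|}{16r\kappa p}\quad(v\in\Omega).
\]
Let $Z$ be the sum of $y_{S_1}\cdots y_{S_p}$ over all ordered $p$-tuples of
pairwise disjoint sets.  Then $|Z|\ge(|\Sigma|/2)^p$.
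\end{lemma}

\begin{proof}
We may assume that $\Sigma=1$.  Let $Z_j(R)$ be the corresponding sum over
$j$-tuples of disjoint sets that avoid $R\subset\Omega$, so that $Z_0(R)=1$.
We prove by induction on $j\le p$ that, whenever $|R|\le r(p-j)$,
\begin{equation}
Z_j(R)\ge2^{-j},
\qquad
|Z_j(R')-Z_j(R)|\le\frac{Z_j(R)}{4\kappa}
\quad\text{if }R'\supset R,\ |R'\setminus R|\le r.
\label{eq:induction}
\end{equation}
The case $j=0$ is trivial.  Let $j\ge1$.  The sets that meet $R$ have total
absolute weight at most $1/16$.  Hence the induction hypothesis gives
\[
Z_j(R)=\sum_{S\cap R=\emptyset}y_SZ_{j-1}(R\cup S)
\ge\Bigl(1-\frac1{16}-\frac14\Bigr)Z_{j-1}(R)\ge\frac12Z_{j-1}(R).
\]
Now pass from $R$ to $R'$ by adding one element at a time.  For an
intermediate set $R''$ and the next element $v$,
\[
Z_j(R'')-Z_j(R''\cup\{v\})
=j\sum_{S\ni v,\ S\cap R''=\emptyset}y_SZ_{j-1}(R''\cup S).
\]
Since $|R''|\le r(p-j+1)$, two applications of the induction hypothesis give
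$|Z_{j-1}(R''\cup S)|\le(5/4)^2Z_{j-1}(R)\le4Z_j(R)$.  Each of the at most $r$
steps therefore changes $Z_j$ by at most $Z_j(R)/(4r\kappa)$.  This proves
\eqref{eq:induction}.  Finally, $Z=Z_p(\emptyset)$.
\end{proof}

We now define the tensor that controls such sums.  Let $M\ge d$, and let
$\Pi\subset[1/M,1]$ be finite and nonempty.  A \emph{feature} is a pair
$c=(j,\pi)\in[d]\times\Pi$, and $j$ is its coordinate.  Put
\[
u_c(\bx)=\pi^{-1/2}\bigl(\ind\{x_j\ge1-\pi\}-\pi\bigr).
\]
This function has mean zero and variance at most one, and $|u_c|\le\sqrt M$.

Fix $\tau\ge1$, disjoint sets $I_1,\ldots,I_\tau\subset[d]$, a set
$R\subset[N]$, and a measurable function $g:[0,1)^d\to\{0,1\}$ that does not
depend on the coordinates in $\bigcup_iI_i$.  Let $C_i$ range over the sets of
$p$ features with distinct coordinates in $I_i$, and define
\begin{equation}
T(C_1,\ldots,C_\tau)=(p!)^{-\tau/2}
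\sum_{\substack{A\subset[N]\setminus R\\|A|=p}}\
\sum_{f_1,\ldots,f_\tau}\
\prod_{n\in A}\Bigl(g(\bX_n)\prod_{i=1}^\tau u_{f_i(n)}(\bX_n)\Bigr),
\label{eq:tensor}
\end{equation}
where $f_i$ runs over the bijections from $A$ to $C_i$.  We call
$i\in[\tau]$ a \emph{mode}.  Let $\|T\|$ be the maximum of
$|\langle T,v_1\otimes\cdots\otimes v_\tau\rangle|$ over Euclidean unit
vectors $v_i$, with $\|T\|=0$ if an index set is empty.

\begin{lemma}[Finite-moment tensor bound]
\label{lem:tensor}
Let $t\ge2$ and $1\le\tau\le t$.  Let $p,w$ be positive integers with
\[
p\le M,\qquad w\ge\log M,\qquad 4wp\le k,\qquad N\ge p(M/p)^{t/2}.
\]
For every $k$-wise independent uniform family, the random variable
$Q=p\|T\|^{1/p}$ satisfies
\[
\|Q\|_{4wp}\le(Cw|\Pi|)^{2t}\sqrt{Np(M/p)^{t/2}}.
\]
\end{lemma}

\begin{proof}
Put $s=\lfloor\tau/2\rfloor$, $\beta=M/p$ and $P=2wp$.

\emph{Step 1: a trace.}
Regard $T$ as a family of matrices $T_b$ with row index $(C_1,\ldots,C_s)$ and
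column index $(C_{s+1},\ldots,C_{2s})$.  Here $b=C_\tau$ if $\tau$ is odd, and
$b$ takes a single value if $\tau$ is even.  Let
$W=\sum_bT_b\otimes T_b^\top$.  For unit vectors $v,v'$ we have
$(v\otimes v')^\top W(v'\otimes v)=\sum_b(v^\top T_bv')^2$.  By
Cauchy--Schwarz, $\|T\|^2$ is at most the operator norm of $W$.  Thus
$\|T\|^{4w}\le\Phi$, where
\[
\Phi=\tr(WW^\top)^w
=\sum_{b_1,\ldots,b_{2w}}
\tr\bigl(T_{b_1}T_{b_2}^\top\cdots T_{b_{2w}}^\top\bigr)\,
\tr\bigl(T_{b_1}^\top T_{b_2}\cdots T_{b_{2w}}\bigr).
\]
There are $4w$ factors, two at each \emph{level} $l=1,\ldots,2w$, and the
levels are ordered cyclically.  The two factors at a level have the same index
$b_l$.  One of them shares its row index with the preceding level and its
column index with the following level.  The other does the reverse.

Expand the entries by \eqref{eq:tensor}.  A monomial is specified by a set of
$p$ points for each factor and, for each of these $2P$ occurrences of points,
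one feature in each mode.  It involves at most $4wp\le k$ points, so its
expectation may be computed for independent points.

\emph{Step 2: counting monomials.}
For a monomial, let $V$ be the number of distinct points.  For each mode $i$,
form the simple bipartite graph joining each point to the coordinates it uses
in that mode.  Let $F_i$ be the number of these coordinates and $E_i$ the
number of edges.  The expectation vanishes unless every edge is used at least
twice, and we consider only such monomials.  Then $V,F_i\le E_i\le P$, and a
point has degree at most $2w$ in each graph.  An edge used $m$ times
contributes a factor of modulus at most $M^{m/2-1}$.  Hence, without the
normalizing factorials, the expectation has modulus at most
$\prod_iM^{P-E_i}$.

Fix the numbers $V,F_i,E_i$.  We use $x^m/m!\le e^x$ repeatedly.  The points
can be chosen in at most $\binom NV\le e^p(N/p)^V$ ways, and assigned to the
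factors in at most $\binom Vp^{4w}\le(2ew)^{2P}$ ways.  In mode $i$ there are
at most
\[
\binom d{F_i}\le e^p\beta^{F_i},
\qquad
\binom{P^2}{E_i}\le e^PP^{E_i}\le(2ew)^Pp^{E_i},
\qquad
(2w|\Pi|)^{2P}
\]
choices for the coordinates, the edges, and the features of the occurrences,
respectively.  The normalization contributes $(p!)^{-2w}\le(e/p)^P$ for each
mode.  The monomials with these parameters therefore contribute at most
\begin{equation}
(Cw|\Pi|)^{(3\tau+2)P}\,(N/p)^V\,\beta^{\,\tau P-\sum_i(E_i-F_i)}.
\label{eq:count}
\end{equation}

\emph{Step 3: the exponent.}
We claim that, for $\tau\ge2$,
\begin{equation}
\sum_{i=1}^\tau(E_i-F_i)\ge\frac{\tau V}2-\tau p.
\label{eq:euler}
\end{equation}
Call a point \emph{paired} if, at every level where it occurs, it occurs in
both factors.  Let $V'$ be the number of paired points.  Fix $i\le s$, and
take the union of the graphs of modes $i$ and $s+i$.  Split each paired point
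into two vertices, one for its edges of each mode.  The resulting graph has
$V+V'+F_i+F_{s+i}$ vertices and $E_i+E_{s+i}$ edges.

Let $\Gamma_l$ consist of the $2p$ coordinates of these two modes in the
indices shared by levels $l$ and $l+1$.  Consider $j\in\Gamma_l$, and let $n$
be the point that uses it in the corresponding factor at level $l$.  If $n$ is
not paired, its coordinate of the other mode in that factor lies in
$\Gamma_{l-1}$.  If $n$ is paired, its coordinate of the same mode in the
other factor at level $l$ lies in $\Gamma_{l-1}$.  In both cases a path of
length two joins $j$ to $\Gamma_{l-1}$.  Thus every component meets
$\Gamma_{2w}$, and there are at most $2p$ components.  Consequently,
\begin{equation}
(E_i-F_i)+(E_{s+i}-F_{s+i})\ge V+V'-2p.
\label{eq:two-modes}
\end{equation}
Summing over $i\le s$ proves \eqref{eq:euler} for even $\tau$.

Let $\tau\ge3$ be odd.  A point that is not paired occurs in exactly one
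factor at some level.  Both factors there have the same index $C_\tau$, so its
coordinate of mode $\tau$ is also used by a different point.  Hence, in the
graph of mode $\tau$, with $j$ running over the coordinates,
\[
E_\tau-F_\tau=\sum_j(\deg j-1)
\ge\frac12\sum_{j:\,\deg j\ge2}\deg j\ge\frac{V-V'}2.
\]
Adding the $s\ge1$ inequalities \eqref{eq:two-modes} proves \eqref{eq:euler}.

\emph{Step 4: conclusion.}
Let $\tau\ge2$.  Since $V\le P$ and $N/p\ge\beta^{\tau/2}$, the product of the
last two factors in \eqref{eq:count} is at most
\[
(N/p)^V\beta^{\tau P-\tau V/2+\tau p}
\le\bigl((N/p)\beta^{t/2}\bigr)^P\beta^{tp}.
\]
For $\tau=1$ the final bound also holds, because $E_1\ge F_1$ and $t\ge2$.
Moreover $\beta^{tp}\le e^{tP}$, and the parameters $V,F_i,E_i$ take at most
$P^{2\tau+1}\le2^{3tP}$ values.  As $3\tau+2\le4t$, we obtain
\[
\E\,\Phi\le\bigl((Cw|\Pi|)^{4t}(N/p)\beta^{t/2}\bigr)^{P}.
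\]
The lemma follows from $Q^{4wp}\le p^{2P}\Phi$.
\end{proof}

\section{Transfer from points to coordinates}
\label{sec:transfer}

The empirical moments attached to a box need not be correct as they stand.
Even for independent points, a box can be chosen so that one point leaves it
in very many coordinates.  We therefore remove the points and coordinates that
carry too much weight, in the spirit of the deletion method~\cite{JR04}.  So
few are removed that a union bound covers all possible choices.

\begin{theorem}[Upper bound]
\label{thm:upper}
Fix an integer $t\ge2$.  If $d\to\infty$ with
\[
(\log d)^5\le k\le d,
\qquad
N\ge k(d/k)^{t/2}(\log d)^{30t},
\]
then $\limsup\cD_k(N,d)\le\delta_t$.
\end{theorem}

\begin{proof}
By monotonicity we may take the least $N$ allowed.  Fix $\Lambda\ge2$.  All
asymptotic estimates below may depend on $t$ and $\Lambda$, but they are
uniform in the family and in the box.  Put
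\[
L=\lceil\log d\rceil,\quad M=dL,\quad w=L^4,\quad
p=\Bigl\lfloor\frac k{4w}\Bigr\rfloor,\quad
\Pi=\{(1+1/L)^{-i}:i\in\mathbb N_0\}\cap[1/M,1].
\]
For large $d$ we have $p\ge k/(8w)$, $|\Pi|=O(L^2)$ and $\log N=O(L)$.  Also
$p(M/p)^{t/2}=O(NL^{-27t})$.  Thus Lemma~\ref{lem:tensor} applies, and its
bound is $O(L^{12t}\cdot NL^{-27t/2})=o(N)$.

\emph{Step 1: discretization.}
Call $B=[\boldsymbol0,\bz)$ a \emph{grid box} if $\theta(B)\le\Lambda$ and
every $\pi_j=1-z_j$ belongs to $\Pi\cup\{0\}$.  Given any box with
$\theta(B)\le\Lambda-1$, round each $1-z_j$ up and down to $\Pi\cup\{0\}$.  The
two values differ by at most $(1-z_j)/L+2/M$.  For large $d$, the box therefore
lies between two grid boxes whose volumes differ by $O(1/L)$.  By
\eqref{eq:large-boxes},
\begin{equation}
D_N^*\le\max_{B\text{ grid box}}|\Delta(B)|+e^{1-\Lambda}+o(1).
\label{eq:grid}
\end{equation}

\emph{Step 2: an event of high probability.}
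A \emph{state} consists of sets $J\subset[d]$ and $R\subset[N]$ with
$|J|+|R|\le3tpL^2$, together with values $\pi_j\in\Pi$ for $j\in J$.  It
determines the function
\[
g(\bx)=\prod_{j\in J}\ind\{x_j<1-\pi_j\}.
\]
There are $\exp(O(pL^3))$ states.  Given a state, an integer $1\le\tau\le t$
and a map $\chi:[d]\setminus J\to[\tau]$, let $Q_{\tau,\chi}$ be the variable
of Lemma~\ref{lem:tensor} for $I_i=\chi^{-1}(i)$.  Let $Q_\tau$ be its average
over all $\chi$.  Minkowski's inequality and \eqref{eq:bernstein} give
\[
\|Q_\tau\|_{4wp}=o(N),
\qquad
\|\Delta(g)\|_{4wp}=O\bigl(\sqrt{k/N}\bigr)=o(1).
\]
A random variable exceeds $e$ times its $L_{4wp}$ norm in modulus with
probability at most $\exp(-4pL^4)$.  Hence, with probability $1-o(1)$,
\begin{equation}
Q_\tau=o(N)\quad(1\le\tau\le t),
\qquad \Delta(g)=o(1)
\qquad\text{for all states.}
\label{eq:good}
\end{equation}
From now on, fix an outcome satisfying \eqref{eq:good} and a grid box $B$.

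\emph{Step 3: deletion.}
Put $Y_j(\bx)=\ind\{x_j\ge1-\pi_j\}-\pi_j$, with the values $\pi_j$ of $B$.
Start with $J=\{j:\pi_j\ge1/L\}$ and $R=\emptyset$.  At each stage, define $g$
as above, let $U=\{j\notin J:\pi_j>0\}$, and put
\[
\cA=N+\sum_{n\notin R}\ \sum_{\substack{S\subset U\\1\le|S|\le t}}
g(\bX_n)\prod_{j\in S}|Y_j(\bX_n)|.
\]
The \emph{load} of a point $n$ or a coordinate $j$ is the total of the terms
of the double sum that involve it.  As long as some load exceeds $\cA/(pL)$,
move that point to $R$ or that coordinate to $J$.

A move increases no term, so it multiplies $\cA$ by at most $1-1/(pL)$.  Since
$N\le\cA\le N(d+1)^t$ throughout, there are at most $2tpL^2$ moves.  Initially
$|J|\le\Lambda L$.  Thus, for large $d$, the process ends in a state, which we
now fix.  In this state all loads are at most $\cA/(pL)$, and $|R|=o(N)$.

\emph{Step 4: centered sums.}
Put $\gamma=\int g\,d\lambda$ and $\theta=\sum_{j\in U}\pi_j$.  For
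$0\le\tau\le t$, let
\[
\Sigma_\tau=\sum_{n\notin R}g(\bX_n)
\sum_{\substack{j_1,\ldots,j_\tau\in U\\\text{distinct}}}\
\prod_{i=1}^\tau Y_{j_i}(\bX_n).
\]
By \eqref{eq:good}, $\Sigma_0=\gamma N+o(N)$.  We claim that
\begin{equation}
\Sigma_\tau=o(\cA)\qquad(1\le\tau\le t).
\label{eq:centered}
\end{equation}
Let $\Sigma_{\tau,\chi}$ be the part of the sum in which $\chi(j_i)=i$ for all
$i$.  Its average over $\chi$ is $\tau^{-\tau}\Sigma_\tau$.  Its terms are
indexed by the subsets $\{n,j_1,\ldots,j_\tau\}$ of the disjoint union of
$[N]$ and $[d]$.

Suppose that $|\Sigma_{\tau,\chi}|\ge\cA/\kappa$, where $\kappa=L^{1/3}$.  Then
the total absolute weight is at most $\kappa|\Sigma_{\tau,\chi}|$, and each
load is at most $|\Sigma_{\tau,\chi}|/(\kappa^2p)$.  For large $d$,
Lemma~\ref{lem:disjoint} applies with $r=\tau+1$.  By \eqref{eq:tensor}, the
sum $Z$ in that lemma is
\[
Z=(p!)^{1+\tau/2}\langle T,v_1\otimes\cdots\otimes v_\tau\rangle.
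\]
Here $v_i(C_i)=\prod_{(j,\pi)\in C_i}\sqrt\pi$ if every feature of $C_i$ has
the form $(j,\pi_j)$ with $j\in U$, and $v_i(C_i)=0$ otherwise.  The squared
Euclidean norm of $v_i$ is at most $\Lambda^p/p!$.  Therefore
\[
(|\Sigma_{\tau,\chi}|/2)^p\le|Z|\le p!\,\Lambda^{p\tau/2}\|T\|
\le\bigl(\Lambda^{\tau/2}Q_{\tau,\chi}\bigr)^p.
\]
It follows that, for every $\chi$,
\[
|\Sigma_{\tau,\chi}|\le\cA L^{-1/3}+2\Lambda^{t/2}Q_{\tau,\chi}.
\]
Averaging over $\chi$ and using \eqref{eq:good} proves \eqref{eq:centered}.

\emph{Step 5: factorial moments.}
We have $\pi_j<1/L$ for $j\in U$.  Hence, for $m\le t$, the sum of
$\pi_{j_1}\cdots\pi_{j_m}$ over distinct indices in $U$ that avoid a given set
of at most $t$ coordinates equals $\theta^m+O(1/L)$.  Expanding the product
gives, for $a\in\{1,2\}$ and $0\le\tau\le t$,
\begin{align}
\sum_{n\notin R}g(\bX_n)
\sum_{\substack{j_1,\ldots,j_\tau\in U\\\text{distinct}}}\
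\prod_{i=1}^\tau\bigl(Y_{j_i}(\bX_n)+a\pi_{j_i}\bigr)
&=\sum_{m=0}^\tau\binom\tau m(a\theta)^m\Sigma_{\tau-m}+O(\cA/L)\notag\\
&=(a\theta)^\tau\gamma N+o(\cA).
\label{eq:uncentered}
\end{align}
Since $|Y_j|\le Y_j+2\pi_j$, the case $a=2$ shows that
$\cA\le O(N)+o(\cA)$.  Thus $\cA=O(N)$.

Let $H(\bx)=\#\{j\in U:x_j\ge1-\pi_j\}$, and define
\[
\mu(h)=\frac1N\#\{n\notin R:g(\bX_n)=1,\ H(\bX_n)=h\}.
\]
The case $a=1$ of \eqref{eq:uncentered} now reads
$m_\tau(\mu)=\gamma\theta^\tau+o(1)$ for $0\le\tau\le t$.  The proportion of
points in $B$ differs from $\mu(0)$ by at most $|R|/N$, and
\[
\lambda(B)=\gamma\prod_{j\in U}(1-\pi_j)=\gamma e^{-\theta}+o(1).
\]
Any sequence of such outcomes and boxes has a subsequence along which
$(\gamma,\theta)\in[0,1]\times[0,\Lambda]$ converges.  Hence
Lemma~\ref{lem:adjust}(b) gives $|\Delta(B)|\le\delta_t+o(1)$, uniformly on
the event \eqref{eq:good}.  By \eqref{eq:grid} and $D_N^*\le1$, we conclude
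that $\limsup\cD_k(N,d)\le\delta_t+e^{1-\Lambda}$.  Now let $\Lambda\to\infty$.
\end{proof}

\section{Planted realization of the extremal laws}
\label{sec:planted}

We encode a point by a Poisson configuration of labeled, colored particles.
The colors are then correlated with a hidden vector, as in planted constraint
satisfaction~\cite{FPV18}.  Exact bounded independence follows from a
unique-neighbor argument; compare \cite{Sie04,KMOW17}.

\begin{definition}[Planted Poisson construction]
\label{def:planted}
Let $t,K_*\ge1$ and $2\le q\le d$ be integers, let $\theta>0$, and put
$m=\lfloor d/q\rfloor$.  For each $K\ge0$, let $\zeta_K$ be a law on $\Z_q^K$
whose entries are uniform and $t$-wise independent.  Assume that $\zeta_K$ is
the uniform law for $K>K_*$.

Choose $\sigma\in\Z_q^m$ uniformly.  Independently of $\sigma$ and for
different $n\in[N]$, choose a Poisson number $K_n$ of mean $q\theta$.  Given
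$K_n$, choose uniform \emph{labels} $J_{n,1},\ldots,J_{n,K_n}\in[m]$ and a
vector $(Z_{n,i})_i$ with law $\zeta_{K_n}$, all independently.  Define the
\emph{colors}
\[
b_{n,i}=\sigma(J_{n,i})+Z_{n,i}.
\]
An \emph{obstruction} consists of a set $A\subset[N]$ with $1\le|A|\le k$ and
sets $S_n\subset[K_n]$, $n\in A$, such that $K_n\le K_*$ and $|S_n|>t$ for all
$n\in A$, and no value occurs exactly once among the labels $J_{n,i}$ with
$n\in A$, $i\in S_n$.  If an obstruction exists, replace all colors by
independent uniform ones.

Identify the first $mq$ coordinates with $[m]\times\Z_q$.  Divide $[0,1)$,
from left to right, into intervals $G_0,G_1,\ldots$ whose lengths are the
Poisson probabilities of mean $\theta/m$.  Choose coordinate $(j,b)$ of
$\bX_n$ uniformly in $G_h$, where $h=\#\{i:(J_{n,i},b_{n,i})=(j,b)\}$.  Choose
the other $d-mq$ coordinates uniformly in $[0,1)$.  These last choices are
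conditionally independent.
\end{definition}

\begin{proposition}
\label{prop:planted}
The points of Definition~\ref{def:planted} form a $k$-wise independent uniform
family.  Let $\alpha$ be the probability that $(Z_{1,i})_i$ has no zero entry.
If $4K_*k\le m$ and
\[
x:=e\,2^{K_*}\,\frac Nk\left(\frac{4K_*k}m\right)^{(t+1)/2}\le\frac12,
\]
then $\E\,D_N^*\ge|\alpha-e^{-\theta}|-2x$.
\end{proposition}

\begin{proof}
Condition on all $K_n$ and all labels.  We show that the colors of any $k$
points are jointly uniform.  This is clear if there is an obstruction.
Otherwise, take a nontrivial character of these colors.  Let $A$ be the set of
points on which it is nontrivial, and let $S_n$ be its support at $n\in A$.
Its expectation is the product of one factor for each $n\in A$ and one factor
for $\sigma$.  The factor for $n$ vanishes if $K_n>K_*$ or $|S_n|\le t$.  If
this happens for no $n\in A$, then some label occurs exactly once in the
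support, and the factor for $\sigma$ vanishes.

Thus, for any $k$ points, the particle counts in the cells $(j,b)$ are
independent Poisson variables of mean $\theta/m$.  These points are therefore
independent and uniform.

To bound the probability of an obstruction, condition on the $K_n$.  Fix $A$
with $|A|=a$ and sets $S_n$ of allowed sizes, and put $v=\sum_n|S_n|$.  Then
$(t+1)a\le v\le K_*a$.  If no value occurs exactly once, at least $v/2$ of the
$v$ labels repeat an earlier one.  This has probability at most
\[
2^v(v/m)^{v/2}\le(4K_*a/m)^{(t+1)a/2}.
\]
There are at most $(eN/a)^a2^{K_*a}$ choices of $A$ and the $S_n$.  Since
$t\ge1$ and $a\le k$, an obstruction exists with probability at most
$\sum_{a\ge1}x^a\le2x$.

Let $B_\sigma$ be the anchored box that requires the coordinates
$(j,\sigma(j))$, $j\in[m]$, to lie in $G_0$.  Its volume is $e^{-\theta}$.  In
the absence of an obstruction, $\bX_n\in B_\sigma$ if and only if no $Z_{n,i}$
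is zero.  Hence $|\Prob[\bX_n\in B_\sigma]-\alpha|\le2x$.  The claim follows
from $\E\,D_N^*\ge|\E\,\Delta(B_\sigma)|$.
\end{proof}

\begin{theorem}[Limit of the worst-case discrepancy]
\label{thm:main}
Fix an integer $t\ge1$.  If $d\to\infty$ with $k=o(d)$ and
$N=o(k(d/k)^{(t+1)/2})$, then
\begin{equation}
\liminf\cD_k(N,d)\ge\delta_t.
\label{eq:lower}
\end{equation}
Consequently, if $t\ge2$ and $d\to\infty$ with $k\ge(\log d)^5$ and
\[
k(d/k)^{t/2}(\log d)^{30t}\le N=o\bigl(k(d/k)^{(t+1)/2}\bigr),
\]
then $\cD_k(N,d)\to\delta_t$.
\end{theorem}

\begin{proof}
Let $\nu$ and $\theta$ be as in \eqref{eq:delta}.  Suppose that $q\to\infty$
and $|K-q\theta|\le q^{2/3}$.  The binomial law with parameters $K$ and $1/q$
tends to the Poisson law of mean $\theta$, and its factorial moments
$(K)_jq^{-j}$ tend to $\theta^j$.  Apply Lemma~\ref{lem:adjust}(a) to this law
and the restriction of $\nu$ to $\{0,\ldots,K\}$.  For large $q$ we obtain laws
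$\nu_{q,K}$ on $\{0,\ldots,K\}$ with
\[
m_j(\nu_{q,K})=(K)_jq^{-j}\quad(0\le j\le t),
\qquad \nu_{q,K}(0)\to\nu(0).
\]
This holds uniformly in $K$, since the lemma applies to every sequence of
allowed pairs $(q,K)$.

For these $K$, define $\zeta_K$ as follows.  Draw $h$ from $\nu_{q,K}$, put
zeros in a uniformly chosen set of $h$ positions, and fill the other positions
with independent uniform nonzero values.  Any $j\le t$ given entries all
vanish with probability $m_j(\nu_{q,K})/(K)_j=q^{-j}$.  Hence the entries are
uniform and $t$-wise independent.  For all other $K$ let $\zeta_K$ be uniform,
and put $K_*=\lceil q\theta+q^{2/3}\rceil$.  By Chebyshev's inequality for
$K_1$, we have $\alpha\to\nu(0)$ as $q\to\infty$.

Now fix a large $q$ and let $d\to\infty$.  Then $4K_*k\le m$ eventually, and
$x\to0$.  Proposition~\ref{prop:planted} gives
$\liminf\cD_k(N,d)\ge|\alpha-e^{-\theta}|$.  Letting $q\to\infty$ and taking
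the supremum over $\nu$ and $\theta$ proves \eqref{eq:lower}.  The hypotheses
of the second assertion force $k=o(d)$, so it follows from \eqref{eq:lower}
and Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}[The inverse at fixed accuracy]
\label{cor:fixed}
Fix $t\ge2$ and $\delta_t<\varepsilon<\delta_{t-1}$.  If $d\to\infty$ with
$(\log d)^5\le k=o(d)$, then
\[
n_k(d,\varepsilon)=\Omega\bigl(k(d/k)^{t/2}\bigr),
\qquad
n_k(d,\varepsilon)=O\bigl(k(d/k)^{t/2}(\log d)^{30t}\bigr).
\]
\end{corollary}

\begin{proof}
The second bound is Theorem~\ref{thm:upper}.  If the first failed, then
$N=n_k(d,\varepsilon)$ would be $o(k(d/k)^{t/2})$ along a subsequence.  This
contradicts \eqref{eq:lower} with $t-1$ in place of $t$.
\end{proof}

\section{Uniform bounds for the inverse}
\label{sec:uniform}

We now let $\varepsilon$ vary with $d$.  We first bound the discrepancy of
projections, by applying dyadic chaining~\cite{Ais11,Suz26} separately in
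blocks of coordinates.  We then recover the full discrepancy from random
projections by polynomial extrapolation.

We need the following consequence of Gnewuch's bracketing bound~\cite{Gne08}.
For $b\ge1$ and $0<\eta\le1$, there are at most $(4e/\eta)^b$ pairs
$B^-\subset B^+$ of anchored boxes in $[0,1)^b$, each with
$\lambda(B^+\setminus B^-)\le\eta$, such that every anchored box lies between
the members of one pair.

\begin{lemma}[Chaining in blocks]
\label{lem:blocks}
There is an absolute constant $C_1\ge1$ such that, for $s\ge1$ and every even
$p$ with $4\le p\le k$,
\[
\cD_k(N,s)\le C_1^{1+s/p}\sqrt{p/N}.
\]
\end{lemma}

\begin{proof}
We may assume that $N\ge p$.  Divide the coordinates into $m\le1+16s/p$ blocks
of size at most $b=\max\{1,\lfloor p/8\rfloor\}$.  For an anchored box $B$ in
one block, choose brackets $B_h^-\subset B\subset B_h^+$ of width at most
$2^{-h}$, where $B_0^-$ is empty and $B_0^+$ is the whole cube.  If $p<8$, use
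nested dyadic brackets.  Put
\[
f_h=\ind_{B_{h+1}^-}-\ind_{B_h^-},
\qquad g_h=\ind_{B_h^+\setminus B_h^-}.
\]
Then $g_0=1$ and $|\ind_B-\sum_{h<H}f_h|\le g_H$.  Let $\cF_h$ consist of all
functions $f_h$, $|f_h|$ and $g_h$ as $B$ varies.  They are bounded by one and
have $L_1$ norm at most $2^{1-h}$.  Also $|\cF_h|\le(C2^h)^{p/4}$, because
$2b\le p/4$ if $p\ge8$, and because the brackets are nested if $p<8$.

For $\bh\in\mathbb N_0^m$, put $|\bh|=\sum_ih_i$.  Let $\cF_{\bh}$ be the set
of products that take a member of $\cF_{h_i}$ in block $i$.  For a box
$B=B_1\times\cdots\times B_m$ and any $H\ge0$, there are nonnegative
$\phi_{\bh}\in\cF_{\bh}$ with
\begin{equation}
\Bigl|\ind_B-\sum_{|\bh|<H}\prod_{i=1}^mf_{i,h_i}\Bigr|
\le\sum_{|\bh|=H}\phi_{\bh},
\label{eq:product-chain}
\end{equation}
where $f_{i,h}$ belongs to $B_i$.  This follows by induction on $m$.  Expand
the first factor up to level $H$.  Its remainder gives the term
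$\bh=(H,0,\ldots,0)$.  In the term containing $f_{1,h_1}$, expand the other
factors with $H-h_1$ in place of $H$.

Choose $H$ with $2^H\le N/p<2^{H+1}$.  For $|\bh|\le H$,
\eqref{eq:bernstein} yields
\[
\E\max_{\phi\in\cF_{\bh}}|\Delta(\phi)|
\le|\cF_{\bh}|^{1/p}\max_{\phi\in\cF_{\bh}}\|\Delta(\phi)\|_p
\le C^m2^{-|\bh|/4}\sqrt{p/N}.
\]
For $|\bh|=H$, the integral $\int\phi_{\bh}\,d\lambda\le2^{m-H}$ obeys a bound
of the same form.  Finally, $|f|\le\phi$ implies
$|\Delta(f)|\le\Delta(\phi)+2\int\phi\,d\lambda$.  The lemma follows from
\eqref{eq:product-chain} and $\sum_{\bh}2^{-|\bh|/4}\le C^m$.
\end{proof}

\begin{lemma}[Extrapolation from projections]
\label{lem:extrapolation}
Let $P$ be an $N$-point multiset in $[0,1)^d$, let $r\ge1$ be an integer, and
let $0<\rho\le1$.  Let $S\subset[d]$ contain each coordinate independently
with probability $\rho$.  Write $P_S$ for the projection of $P$ onto $S$, with
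$D_N^*(P_\emptyset)=0$.  Then
\[
D_N^*(P)\le2e^{-r/8}+(2e/\rho)^r\,\E_SD_N^*(P_S).
\]
\end{lemma}

\begin{proof}
Let $B=[\boldsymbol0,\bz)$ satisfy $\theta(B)\le r/8$, and put
$H(\bx)=\#\{j:x_j\ge z_j\}$.  Keep each constraint of $B$ independently with
probability $y$.  The indicator of the resulting box has expectation
$(1-y)^{H(\bx)}$.  Since $D_N^*(P_S)$ is nondecreasing in $S$,
\begin{equation}
\bigl|\Delta\bigl((1-y)^H\bigr)\bigr|\le\E_SD_N^*(P_S)
\qquad(0\le y\le\rho).
\label{eq:thinned}
\end{equation}
For $m\in\{r-1,r\}$, interpolate $y\mapsto(1-y)^H$ at the nodes
$y_i=i\rho/r$, $0\le i\le m$, and evaluate at $y=1$.  This gives
$F_m=\sum_ic_i(1-y_i)^H$, where the $c_i$ do not depend on $H$ and
\[
\sum_i|c_i|\le\frac{(2r/\rho)^m}{m!}\le(2e/\rho)^r.
\]
The true value at $y=1$ is $\ind_B$.  By the Lagrange remainder formula,
\[
0\le(-1)^m(F_m-\ind_B)\le\binom H{m+1},
\qquad
\int\binom H{m+1}d\lambda\le\frac{(r/8)^{m+1}}{(m+1)!}\le e^{-r}.
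\]
Thus one of $F_{r-1},F_r$ lies above $\ind_B$ and the other lies below it.
With \eqref{eq:thinned}, this gives
$|\Delta(B)|\le e^{-r}+(2e/\rho)^r\E_SD_N^*(P_S)$.  Now apply
\eqref{eq:large-boxes} with $\Lambda=r/8$.
\end{proof}

\begin{theorem}[The inverse under bounded independence]
\label{thm:uniform}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $d\ge1$,
$k\ge4$ and $0<\varepsilon\le\varepsilon_0$, with $\ell=\log\varepsilon^{-1}$,
\[
d\left(2+\frac d{k\ell}\right)^{c\ell}
\le n_k(d,\varepsilon)\le
d\left(2+\frac d{k\ell}\right)^{C\ell}.
\]
\end{theorem}

\begin{proof}
Put $y=d/(k\ell)$.  For the upper bound, let $p$ be the largest even integer
not exceeding $\min\{k,4d\}$, and let $\rho=\min\{1,p\ell/d\}$.  Then
$1/\rho\le1+2y$.  For the random set $S$ of Lemma~\ref{lem:extrapolation},
\[
\E_S\,C_1^{|S|/p}\le\exp\bigl(\rho d(C_1^{1/p}-1)\bigr)\le e^{C_1\ell}.
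\]
A projection of a $k$-wise independent uniform family is again such a family.
Lemmas~\ref{lem:blocks} and~\ref{lem:extrapolation}, with
$r=\lceil8\log(4/\varepsilon)\rceil$, therefore give
\[
\cD_k(N,d)\le\frac\varepsilon2+(2+y)^{C\ell}\sqrt{d/N}.
\]
This implies the upper bound.

For the lower bound, let $y_0$ be a large absolute constant.  If $y\le y_0$,
it suffices to use $n_k(d,\varepsilon)\ge n^*(d,\varepsilon)$ and
\eqref{eq:classical}.  Let $y>y_0$, and put $r=\lfloor\ell/2\rfloor$.  Use
Definition~\ref{def:planted} with
\[
q=2,\qquad\theta=r/2,\qquad K_*=r,\qquad t=r-1.
\]
Let $\zeta_r$ be uniform on the vectors in $\Z_2^r$ whose sum is $r$ modulo
$2$, and let all other $\zeta_K$ be uniform.  This doubles the probability of
the all-one vector when $K_1=r$.  Hence, for small $\varepsilon_0$,
\[
\alpha-e^{-\theta}=2^{-r}\,\Prob[K_1=r]\ge(2e)^{-r}\ge4\varepsilon.
\]
Since $m\ge d/3$, we have $4rk\le m$ and $x\le e(N/k)(24/y)^{r/2}$.  By
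Proposition~\ref{prop:planted}, $\cD_k(N,d)>\varepsilon$ whenever
$x\le\varepsilon$.  Consequently,
\[
n_k(d,\varepsilon)\ge\frac{\varepsilon k}e\Bigl(\frac y{24}\Bigr)^{r/2}
=d\,\frac{e^{-\ell-1}}{\ell y}\Bigl(\frac y{24}\Bigr)^{r/2}
\ge d(2+y)^{\ell/10},
\]
provided that $y_0$ is large enough and $\varepsilon_0$ is small enough.
\end{proof}

\begin{corollary}[Tractability]
\label{cor:tractability}
Let $k(d)\ge4$ for $d\ge2$.  Then
$n_{k(d)}(d,\varepsilon)\le d^{O(\log\varepsilon^{-1})}$ for all $d\ge2$ and
$\varepsilon\le\varepsilon_0$.  The bound
$n_{k(d)}(d,\varepsilon)\le(d/\varepsilon)^{O(1)}$ holds throughout this range
if and only if $k(d)=\Omega(d/\log d)$.
\end{corollary}

\begin{proof}
The first assertion is immediate from Theorem~\ref{thm:uniform}.  Sufficiency
in the second follows from $(2+d/(k\ell))^\ell\le2^\ell e^{d/k}$.  For
necessity, take $\varepsilon=1/d$ with $d$ large.  The lower bound in
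Theorem~\ref{thm:uniform} is then polynomial in $d$ only if $d/(k(d)\log d)$
is bounded.
\end{proof}

\section*{Declaration of generative AI use}
This paper, including its proofs, was produced by an AI system.  It has not
been independently refereed.

\end{document}
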